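\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\done}{\hfill$\square$}
\title{Modular addition by summing over frequencies first}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that Gromov's cosine weights with random phases make a
wide two-layer network compute modular addition. The original argument expands
the output into nine sums of waves and discards eight of them. We use instead
the fact that the distribution of a hidden activation does not depend on its
frequency. The sum over frequencies then acts on the readout alone, where it
cancels every wrong answer. This gives (i) almost sure convergence to the
modular $\delta$-function, for every modulus and with the stated constant;
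(ii) the same result for $F(f_1(n)+f_2(m))$, with no invertibility assumption
on $F$; (iii) bounds at finite width; and (iv) a proof that the same weights
work for ReLU, GELU and other activations, which Gromov observed numerically.
\end{abstract}

\section{Introduction and overview of literature}

Networks trained on modular arithmetic can begin to generalize long after they
have fitted their training data \cite{power}. Gromov \cite{gromov} studied this
effect in a two-layer network with quadratic activation. His main mathematical
result (Claim~I there, extended by Claim~II and a Corollary) is an explicit
solution: each neuron carries one frequency and two random phases, and at large
width the output is proportional to the one-hot encoding of $n+m$. We first
recall how this statement and its relatives have been derived.

In \cite{gromov} the derivation has three stages:
\begin{itemize}
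\item Two rounds of product-to-sum identities turn the output into nine sums of
cosines.
\item One of these sums is free of phases, and is recognized as a
$\delta$-function.
\item Each of the other eight retains a random phase, and is argued to be small.
\end{itemize}
The same expansion appears in \cite[Appendix~D]{doshi1}. It is adapted in
\cite{doshi2} to multiplication and to sums of many terms, where the number of
discarded waves grows exponentially.

Other works arrange for the unwanted terms to cancel exactly, using a few
specially chosen neurons per frequency \cite{morwani,tian,kam}. These
constructions show that a solution exists, but do not treat random phases.

Yip, Agrawal, Chan and Gross \cite{yip} interpret a wide ReLU layer as an
integral over a uniform phase. They evaluate this integral at each frequency and
obtain a cosine in $n+m-q$, where $q$ is the output class. He et al.\
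\cite{he1,he2} find closed forms for related quadratic ensembles, in which
secondary peaks at $2n$ and $2m$ survive.

The closest rigorous statement we know is due to Wang, Yao, Liu, Lu and Xu
\cite[Proposition~3]{wang}. They take independent uniform phases, ReLU
activation, an odd prime modulus and arbitrary nonzero frequencies. Treating
each output as a sum of independent contributions, they show that the predicted
class is correct with probability tending to one. Gromov's claim concerns the
whole output vector and every modulus, so it is a different statement. We have
seen only the statement and the opening of their proof, and its later steps may
overlap with ours. Translating a uniform phase is in any case a standard device,
and we claim no priority for it.

The derivations of Gromov's claim cited above first work out what one frequency
contributes, as a function of $(n,m,q)$, and then add up the frequencies. Most
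of the labour is in the first step. We remove that step by adding up the
frequencies first. The $\delta$-function then appears before the activation
function has been used at all, and only one number remains to be computed.

\section{Set up and overview of results}

Fix an integer $p\ge2$, prime or not, and put $D=2p$. The input
$(n,m)\in\Z_p^2$ is a pair of one-hot vectors, with residues represented by
$0,\dots,p-1$. The network of width $N$ has outputs
\begin{equation}\label{eq:net}
h_q(n,m)=\frac1N\sum_{k=1}^N W^{(2)}_{qk}\,
\sigma\!\left(W^{(1)}_{k,n}+W^{(1)}_{k,p+m}\right),\qquad q\in\Z_p .
\end{equation}
Unless stated otherwise $\sigma(t)=t^2/D$. This is the quadratic network of
\cite{gromov}, normalization included.

Let $\theta_k=2\pi k/p$. Let $\delta(s)$ be $1$ if $p$ divides $s$ and $0$
otherwise. The main proof uses two standard facts. The first is the geometric
sum
\begin{equation}\label{eq:geom}
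\frac1p\sum_{k=1}^p e^{i\theta_k s}=\delta(s),\qquad s\in\Z .
\end{equation}
The second is the strong law of large numbers: averages of bounded i.i.d.\
random variables converge almost surely to their mean. The original argument
also relies on \eqref{eq:geom} and, implicitly, on a law of large numbers.

We shall find that $h_q(n,m)\to c\,\delta(n+m-q)$ with $c>0$. To compare with
one-hot labels, this fixed scale has to be divided out. By the \emph{loss} on a
nonempty set of inputs we therefore mean the average of
$\big(h_q(n,m)/c-\delta(n+m-q)\big)^2$ over those inputs and all $q$. The
accuracy is $100\%$ if, at every input, the correct output strictly exceeds all
the others.

Section~\ref{sec:main} proves Claims~I and~II of \cite{gromov} and their
Corollary, and is complete in itself. Section~\ref{sec:width} and the appendices
draw further consequences from the same argument. The finding in \cite{gromov}
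that training approaches these weights is empirical, and we do not address it.

\section{The analytic weights: a short proof}\label{sec:main}

\subsection{Modular addition}

\textbf{Claim I} (Gromov)\textbf{.} \emph{Let $\varphi^{(1)}_k,\varphi^{(2)}_k$,
$k\ge1$, be independent and uniform modulo $2\pi$. Put
$\varphi^{(3)}_k=\varphi^{(1)}_k+\varphi^{(2)}_k$ and}
\begin{equation}\label{eq:weights}
W^{(1)}_{k,n}=\cos\big(\theta_kn+\varphi^{(1)}_k\big),\quad
W^{(1)}_{k,p+m}=\cos\big(\theta_km+\varphi^{(2)}_k\big),\quad
W^{(2)}_{qk}=\cos\big(\theta_kq+\varphi^{(3)}_k\big).
\end{equation}
\emph{Then almost surely, for all $n,m,q\in\Z_p$,}
\begin{equation}\label{eq:claim}
\lim_{N\to\infty}h_q(n,m)=\frac1{2D}\,\delta(n+m-q).
\end{equation}
\emph{In particular, the loss on every test set tends to $0$, and the accuracy
is $100\%$ for all large $N$.}

\textbf{Proof.} There are finitely many triples $(n,m,q)$, so we may fix one.
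Put $s=q-n-m$. The angles $x_k=\theta_kn+\varphi^{(1)}_k$ and
$y_k=\theta_km+\varphi^{(2)}_k$ are again independent and uniform. With
$z(x,y)=\sigma(\cos x+\cos y)$, the network reads
\begin{equation}\label{eq:key}
h_q(n,m)=\frac1N\sum_{k=1}^N z(x_k,y_k)\cos(x_k+y_k+\theta_ks).
\end{equation}
The sums over successive blocks of $p$ neurons are bounded and i.i.d., and an
incomplete last block contributes $O(1/N)$. Let $x,y$ be independent uniform
angles. The law of large numbers and \eqref{eq:geom} give, almost surely,
\begin{equation}\label{eq:limit}
h_q(n,m)\longrightarrow
\E\bigg[z(x,y)\,\frac1p\sum_{k=1}^p\cos(x+y+\theta_ks)\bigg]=c\,\delta(s),
\qquad c=\E\big[z(x,y)\cos(x+y)\big].
\end{equation}
It remains to find $c$ for $z=(\cos x+\cos y)^2/D$. A function of just one of
the two angles is orthogonal to $\cos(x+y)$, as averaging over the other angle
shows. Only the mixed term is left, so
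\[
c=\frac2D\,\E\big[\cos x\cos y\cos(x+y)\big]
 =\frac2D\,\re\Big(\big(\E[e^{ix}\cos x]\big)^2\Big)
 =\frac2D\cdot\frac14=\frac1{2D}.\tag*{$\square$}
\]

The frequency enters \eqref{eq:key} only as a rotation of the readout by
$\theta_ks$. For the correct answer there is no rotation. For a wrong answer the
rotations run through the vertices of a regular polygon and cancel, whatever the
hidden layer computes. In particular, \eqref{eq:limit} has been proved for every
measurable $\sigma$ that is bounded on $[-2,2]$.

\subsection{General modular functions}

The remaining statements follow by substitution. Throughout, $h$ and $W$ refer to
the addition network of Claim~I.

\textbf{Claim II} (Gromov)\textbf{.} \emph{Let $f_1,f_2:\Z_p\to\Z_p$ be any
functions. Replace the first-layer weights by
$\cos(\theta_kf_1(n)+\varphi^{(1)}_k)$ and
$\cos(\theta_kf_2(m)+\varphi^{(2)}_k)$. Then almost surely, for all $n,m,q$,
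output $q$ converges to $\frac1{2D}\delta(f_1(n)+f_2(m)-q)$.}

\textbf{Proof.} This output equals $h_q(f_1(n),f_2(m))$. \done

\textbf{Corollary.} \emph{Let $F:\Z_p\to\Z_p$ be any function. In the network of
Claim~II, replace the readout weight $W^{(2)}_{qk}$ by
$\sum_{r:\,F(r)=q}W^{(2)}_{rk}$. Then almost surely, for all $n,m,q$, output $q$
converges to $\frac1{2D}\delta\big(F(f_1(n)+f_2(m))-q\big)$.}

\textbf{Proof.} Sum the limit in Claim~II over the classes $r$ with $F(r)=q$.
\done

For invertible $F$ the sum has one term, and we recover the Corollary of
\cite{gromov}. For other $F$, that paper keeps one preimage of each attained
value. By Claim~II, the limit then selects the right label when $f_1(n)+f_2(m)$
is a kept preimage, and vanishes otherwise. If $F$ is $b$-to-one and
$f_1(n)+f_2(m)$ is equidistributed, the first case covers a fraction $1/b$ of
the inputs. This matches the accuracy reported there. Keeping all preimages
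avoids the loss.

\section{Properties of the solution at finite width}\label{sec:width}

Formula \eqref{eq:key} also gives rates. Let $\sigma$ be measurable, with
$|\sigma|\le B$ on $[-2,2]$, and suppose that the constant $c$ in
\eqref{eq:limit} is positive. Put $\kappa=B/c$, so that $\kappa\ge1$. For the
quadratic network we may take $B=4/D$, which gives $\kappa=8$.

\textbf{Claim III.} \emph{With the weights \eqref{eq:weights} and any $N\ge1$,
the expected loss on any fixed test set is at most $\kappa^2/N+p^2/N^2$. The
probability that the accuracy is below $100\%$ is at most}
\[
p^3\exp\!\Big(-\frac{\min(N,\;N^3/p^2)}{8\kappa^2}\Big).
\]

\textbf{Proof.} Fix $(n,m)$ and put $Z_k=z(x_k,y_k)e^{i(x_k+y_k)}$. These
variables are i.i.d., with $|Z_k|\le B$. Their mean is real, by the symmetry
$(x,y)\mapsto(-x,-y)$, and so equals $c$. By \eqref{eq:key},
\[
h_q(n,m)=\frac1N\sum_{k=1}^N\re\big(Z_ke^{i\theta_ks}\big).
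\]
The variance of this expression is at most $B^2/N$. Its mean is
$\frac cN\sum_{k\le N}\cos(\theta_ks)$, which is within $cp/N$ of $c\,\delta(s)$
by \eqref{eq:geom}. This proves the bound on the loss.

Now let $s\not\equiv0\pmod p$. Put $d_k=|1-e^{i\theta_ks}|$ and
$V=\sum_{k\le N}d_k^2$. The margin $N(h_{n+m}-h_q)$ is the sum of the
independent variables $X_k=\re\big(Z_k(1-e^{i\theta_ks})\big)$, which satisfy
$|X_k|\le Bd_k$ and $\E X_k=cd_k^2/2$. Hoeffding's inequality
\cite[Theorem~2]{hoeffding} states that a sum of independent variables with
$|X_k|\le b_k$ falls at least $t>0$ below its mean with probability at most
$\exp\big(-t^2/(2\sum b_k^2)\big)$. Taking $t=cV/2$, we see that the margin is
nonpositive with probability at most $\exp(-V/(8\kappa^2))$.

There are fewer than $p^3$ margins, so it suffices to show that
$V\ge\min(N,N^3/p^2)$. Let $r\ge2$ be the order of $e^{2\pi is/p}$.
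\begin{itemize}
\item Suppose $N\ge r$. Any $r$ consecutive values of $d_k^2$ add up to $2r$, so
$V\ge2r\lfloor N/r\rfloor\ge N$.
\item Suppose $N<r$. The numbers $e^{i\theta_ks}$, $1\le k\le N$, are then of
the form $e^{2\pi ij/p}$ for distinct integers $j$ with $0<|j|\le p/2$. The
$\ell$-th smallest $|j|$ is at least $\ell/2$, and
$|1-e^{2\pi ij/p}|\ge4|j|/p$. Hence
$V\ge\sum_{\ell\le N}4\ell^2/p^2\ge N^3/p^2$. \done
\end{itemize}

For example, any width $N\ge32\kappa^2(p^2\log p)^{1/3}$ gives $100\%$ accuracy
with probability at least $1-1/p$. We have not tried to optimize the constants.

\section{Conclusions and discussions}

\subsection{Conclusions}

Gromov's solution rests on two facts. Uniform phases make the distribution of a
hidden activation independent of its frequency, and the constraint
$\varphi^{(3)}_k=\varphi^{(1)}_k+\varphi^{(2)}_k$ leaves the frequency coupled
to $q-n-m$ alone. Together they yield the $\delta$-function in the single step
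\eqref{eq:limit}. There is no expansion into waves, no list of error terms to
inspect, and no input-dependent integral to evaluate. The activation function
determines only the constant in front.

\subsection{Discussions}

The proof does not lengthen when the expansion does. Appendix~\ref{app:act}
treats activations whose Fourier expansion is infinite, and
Appendix~\ref{app:many} treats sums of many terms.

The argument does use the independence of the two input phases. If they are
equal, as with the shared embedding of \cite{he1}, the joint distribution of
$(x_k,y_k)$ depends on $k$ and \eqref{eq:limit} no longer applies. This is
consistent with the secondary peaks found there.

\appendix

\section{Other activations}\label{app:act}

Appendix~B of \cite{gromov} reports, without proof, that the weights
\eqref{eq:weights} also work with other activations. Correct prediction with
ReLU, for odd prime $p$ and nonzero frequencies, is the result of \cite{wang}.
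The importance of the even part of the activation was observed in \cite{he1}.
Since \eqref{eq:limit} is already proved in general, only the sign of $c$ is in
question.

\textbf{Claim IV.} \emph{Let $\sigma$ be measurable and bounded on $[-2,2]$, and
put $\psi(t)=\sigma(t)+\sigma(-t)$. If $\psi$ is strictly increasing on $[0,2]$,
then $c>0$, and Claims~I and~II and the Corollary hold with $c$ in place of
$1/(2D)$. If $\psi$ is constant on $[0,2]$, then $c=0$.}

\textbf{Proof.} Put $u=\cos x$ and $v=\cos y$, so that
$\cos(x+y)=uv-\sin x\sin y$. The symmetry $y\mapsto-y$ removes the sine term
from $c$. The variables $u,v$ are independent and symmetric, so averaging over
their four sign choices gives
\[
c=\E\big[uv\,\sigma(u+v)\big]
=\frac14\,\E\Big[|uv|\Big(\psi\big(|u|+|v|\big)
-\psi\big(\big||u|-|v|\big|\big)\Big)\Big].
\]
Almost surely $uv\ne0$, and then $|u|+|v|>\big||u|-|v|\big|$. Both assertions
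follow. \done

For $t\ge0$, ReLU has $\psi(t)=t$, and GELU has $\psi(t)=t\,(2\Phi(t)-1)$, where
$\Phi$ is the standard normal distribution function. Both are strictly
increasing on $[0,\infty)$, as is $\psi$ for $|t|$ and for every positive even
power. All these activations therefore work, under any positive rescaling of
their argument. For $\tanh$, the logistic sigmoid and odd powers, $\psi$ is
constant and the output tends to zero.

\section{Sums of many terms}\label{app:many}

Take inputs $n_1,\dots,n_S$ and $\sigma(t)=t^S$, as in \cite{doshi2}. Neuron $k$
has input weights $\cos(\theta_kn_j+\varphi^{(j)}_k)$, with independent uniform
phases, and readout $\cos(\theta_kq+\sum_j\varphi^{(j)}_k)$. Steps
\eqref{eq:key} and \eqref{eq:limit} apply with $S$ angles in place of two and
with $s=q-\sum_jn_j$. The output thus converges almost surely to
$c\,\delta(s)$, where
\[
c=\E\Big[\Big(\sum_j\cos\xi_j\Big)^{S}\cos\Big(\sum_j\xi_j\Big)\Big]
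\]
and $\xi_1,\dots,\xi_S$ are independent uniform angles. Any monomial that omits
an angle averages to zero against the last cosine. Only $S!\prod_j\cos\xi_j$
remains, so $c=S!\,\re\big((\E[e^{i\xi_1}\cos\xi_1])^S\big)=S!/2^S$. This is the
constant found in \cite{doshi2}.

\end{document}
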